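# The misclassification costs that admit a universally monotone error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov disproved a conjecture of Devroye, Györfi and Lugosi by constructing a deterministic, universally consistent binary classification rule whose expected error never increases with the sample size. We determine how far this extends to unequal costs. If the two kinds of mistake have costs in the ratio $r$, such a rule exists if and only if $r$ is an algebraic number with no other positive conjugate. There is one for $r=1+\sqrt2$ and none for $r=2+\sqrt2$, and the conjecture is true for all but countably many $r$. Neither continuous features nor finitely many fair coin tosses remove the obstruction. We prove the corresponding criterion for any number of labels. For two labels, whenever the criterion holds, every learning rule can be made monotone without adding randomization, at an extra error of $O(\sqrt{\log n/n})$.

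## 1. Introduction

A learning rule $g=(g_n)$ turns a labelled $n$-sample into a classifier on a domain $\Omega$. Suppose for now that the labels are $0$ and $1$, that a false $1$ costs $c\in(0,1)$, and that a false $0$ costs $1-c$. The *error* of a classifier is its mean cost. A rule is *universally consistent* if its expected error converges to the Bayes error under every data distribution. It is *smart* if its expected error is non-increasing in $n$ under every data distribution.

For equal costs, Devroye et al. (1996, Sect. 6.8) conjectured that the two properties are incompatible. Pestov (2022) refuted this with a deterministic partitioning rule. Bousquet et al. (2022) then showed that any rule, with any finite number of labels, can be made smart at an extra error of $O(\sqrt{\log n/n})$. Their transformation is randomized, and it too concerns equal costs. Weaker forms of monotonicity were obtained by Viering et al. (2020) and Mhammedi (2021).

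One would expect the value of $c$ to be immaterial, as it is for consistency. We will show that *a deterministic, smart, universally consistent rule exists exactly when $c$ is algebraic and its minimal polynomial has no other root in $(0,1)$.* Equivalently, the cost ratio $r=c/(1-c)$ is algebraic and has no other positive conjugate.

The reason is visible in a one-point domain. Let $p=P[Y=1]$, and let $Q_n(p)$ be the probability that a deterministic rule predicts $1$. This is a polynomial with integer coefficients. From $n$ to $n+1$ the expected error changes by
$$(c-p)\bigl(Q_{n+1}(p)-Q_n(p)\bigr).$$
If this is never positive, then $Q_{n+1}-Q_n$ vanishes at $c$. It then vanishes at every conjugate $c'$ of $c$, and everywhere if $c$ is transcendental. So under the law $p=c'$ the rule never learns anything.

With $K$ labels, the role of $c$ passes to the label distribution at which all predictions are equally good. Theorem 3 says that this point must be algebraic, with no other conjugate in the simplex. For $K\geq3$ the criterion characterizes monotonicity from $n=2$ on, and Example 12 shows that this restriction is needed. For the usual zero-one loss we obtain a deterministic rule that is smart from $n=1$, for every $K$.

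Most of the work goes into sufficiency. We keep two ideas of Pestov's: partitions into cyclic intervals, and a concave function placed between consecutive error functions. For majority votes such a concave function does not fit near the pure distributions, which is why Pestov tests the labels in a cell before dividing it. We build votes for which it fits on the whole simplex, and which meet the algebraic constraint exactly. They need only fair dice, which we extract from the data following von Neumann (1951). The use of Pólya's theorem to realize polynomials as probabilities comes from Mossel and Peres (2005).

The article is organized as follows. Section 2 sets up the model and states the criterion, and Section 3 proves necessity. The votes are constructed in Section 4. The rule is described in Section 5 and studied in Sections 6 and 7. Section 8 gives, for two labels, a deterministic version of the theorem of Bousquet et al. for every cost at which one can exist. Section 9 contains some final remarks.

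## 2. Learning rules and costs

Let $\Omega$ be a nonempty standard Borel space, and let the labels be $1,\dots,K$, with $K\geq2$. Denote by $\Delta$ the simplex of label distributions, by $e_y$ its vertices, and by $\mathbb R^K_0$ the space of vectors with coordinate sum zero. The letters $C,\kappa$ denote positive constants that may change from line to line.

Predicting $a$ when the label is $y$ costs $\ell(a,y)$. For $p\in\mathbb R^K$ put
$$\ell_a(p)=\sum_y\ell(a,y)p_y,\qquad \ell(p)=(\ell_a(p))_a,\qquad L^*(p)=\min_a\ell_a(p).$$
A label $a$ is *optimal* at $p\in\Delta$ if $\ell_a(p)=L^*(p)$. Call the cost matrix *regular* if a label of probability zero is never optimal. In particular, $y$ is then the only optimal label at $e_y$.

Regularity is our standing assumption. It holds for all class-weighted losses $\ell(a,y)=w_y\mathbf 1[a\neq y]$ with $w_y>0$, and so for the binary costs above. It also holds for all matrices sufficiently close to these.

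A classifier $h$ has error $L(h)=\mathbb E\,\ell(h(X),Y)$. If $\mu$ is the law of $X$ and $\eta(x)\in\Delta$ is the conditional law of $Y$, the Bayes error is $\int L^*(\eta)\,d\mu$.

A possibly randomized rule assigns a distribution of the predicted label to every sample and query point, measurably. Call the rule *rational* if all these probabilities are rational numbers. Deterministic rules are rational. They remain so if we add uniform tie-breaking, shuffling of the sample, or finitely many bootstrap resamples.

**Lemma 1.** *There is exactly one point $p^*\in\Delta$ at which all labels are optimal, and its coordinates are positive. The map $u\mapsto\ell(u)$ is an isomorphism from $\mathbb R^K_0$ onto $\mathbb R^K$ modulo the constant vectors.*

*Proof.* The lemma of Knaster et al. (1929) says that closed sets $F_1,\dots,F_K\subseteq\Delta$ have a common point if each face $\operatorname{conv}\{e_a:a\in I\}$ lies in $\bigcup_{a\in I}F_a$. By regularity, it applies to $F_a=\{p: a\text{ is optimal at }p\}$, and a common point $p^*$ has no zero coordinate.

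If $\ell(u)$ were a constant vector for some nonzero $u\in\mathbb R_0^K$, all labels would be optimal where the line $p^*+tu$ meets the boundary of $\Delta$. This contradicts regularity. So the map is injective, hence bijective, and $p^*$ is unique. ∎

We call $p^*$ the *indifference point*. Say that it is *solitary* if its coordinates are algebraic and none of its other conjugates lies in $\Delta$. Here a conjugate is the image of $p^*$ under an embedding of the field $\mathbb Q(p^*)$ into $\mathbb C$. For two labels this is the condition stated in the Introduction.

A point $p'\in\Delta$ is a *twin* of $p^*$ if every polynomial over $\mathbb Q$ that vanishes at $p^*$ also vanishes at $p'$.

**Lemma 2.** *If $p^*$ is solitary, it is its own only twin. Otherwise it has a twin $p'\neq p^*$ with positive coordinates.*

*Proof.* A point $p'$ is a twin exactly when $F(p^*)\mapsto F(p')$ is a well-defined homomorphism on the ring $\mathbb Q[p^*]$. If $p^*$ is algebraic, this ring is a field. The twins are then the conjugates lying in $\Delta$, and they have no zero coordinate.

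Suppose $p^*$ is not algebraic. By Hilbert's basis theorem, its twins with positive coordinates are the solutions of a finite system of polynomial equations and inequalities over $\mathbb Q$. By Tarski's transfer principle, such a system has a real algebraic solution whenever it has a real one (Bochnak et al., 1998). This solution differs from $p^*$. ∎

Here is the main result.

**Theorem 3.** *For a regular cost matrix, the following are equivalent.*

1. *The indifference point is solitary.*
2. *There is a deterministic, universally consistent rule whose expected error is non-increasing for $n\geq2$ under every distribution.*
3. *There are a rational, universally consistent rule and an infinite set $S\subseteq\mathbb N$ such that the expected error is non-increasing along $S$ under every distribution.*

*If $K=2$, or if the loss is the zero-one loss, the rule in (2) can be chosen smart.*

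The zero-one loss satisfies (1), since its indifference point is uniform. The matrices satisfying (1) lie in a countable union of proper linear subspaces, so almost every regular matrix fails it.

Clearly (2) implies (3). We prove (3)⇒(1) next, and the remaining assertions in Sections 4–7.

## 3. The obstruction

Only distributions $\mu\otimes p$, with the label independent of the point, are needed here. Let $Q_n(\mu,p)\in\Delta$ be the law of the label predicted at a random point after $n$ observations. It is polynomial in $p$, and the expected error equals $\langle Q_n(\mu,p),\ell(p)\rangle$.

**Lemma 4.** *Fix $\mu$. If the expected error under $\mu\otimes p$ is no larger at $N$ than at $n$ for every $p$, then $Q_N(\mu,p^*)=Q_n(\mu,p^*)$.*

*Proof.* Put $w(p)=Q_N(\mu,p)-Q_n(\mu,p)\in\mathbb R_0^K$. The vector $\ell(p^*)$ is constant, so for $u\in\mathbb R_0^K$ and small $t$ of either sign,
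$$0\geq\langle w(p^*+tu),\ell(p^*+tu)\rangle=t\,\langle w(p^*+tu),\ell(u)\rangle.$$
Hence $\langle w(p^*),\ell(u)\rangle=0$ for all such $u$. By Lemma 1, $w(p^*)=0$. ∎

One might hope that continuously distributed features supply the randomness that a rational rule lacks. The next theorem excludes this, since $\nu$ may be, for example, Lebesgue measure on a cube.

**Theorem 5.** *Suppose $p^*$ is not solitary. Let $\nu$ be any probability measure on $\Omega$, let $S\subseteq\mathbb N$ be infinite, and let $g$ be a rational rule. Assume that its expected error is non-increasing along $S$ under every $\mu\otimes p$ with $1/2\leq d\mu/d\nu\leq2$. Then $g$ is inconsistent under $\nu\otimes p$ for some $p$.*

*Proof.* Let $n<N$ belong to $S$. Conditioning on the query point $x_0$ and the sample points, write
$$Q_N(\mu,p)-Q_n(\mu,p)=\int F(x_0,\dots,x_N;p)\,d\mu^{N+1}.$$
Here $F$ is bounded, does not depend on $\mu$, and for each fixed $(x_0,\dots,x_N)$ is a vector of polynomials in $p$ over $\mathbb Q$. Averaging over permutations preserves these properties, so assume $F$ is symmetric in the $x_i$.

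We use the classical polarization argument for symmetric statistics (Halmos, 1946). By Lemma 4, the homogeneous form
$$f\longmapsto\int F(x_0,\dots,x_N;p^*)\prod_if(x_i)\,d\nu^{N+1},\qquad f\in L^\infty(\nu),$$
vanishes when $\|f-1\|_\infty\leq1/3$, because $f/\int f\,d\nu$ is then a permitted density. It is polynomial along lines, so it vanishes identically. The associated symmetric multilinear form therefore vanishes too. Applying that form to indicator functions gives $F(\cdot\,;p^*)=0$ almost everywhere.

Let $p'\neq p^*$ be the twin from Lemma 2. Then $F(\cdot\,;p')=0$ almost everywhere, so $Q_n(\nu,p')$ is the same for all $n\in S$.

Take a label $a$ that is not optimal at $p'$. If $Q_n(\nu,p')_a>0$, the rule is inconsistent under $\nu\otimes p'$. If $Q_n(\nu,p')_a=0$, then $Q_n(\nu,e_a)_a=0$ for all $n\in S$, because $p'_a>0$. In that case the rule is inconsistent under $\nu\otimes e_a$. ∎

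## 4. Votes in a one-point domain

A *vote* of size $m$ is a map $v:\{1,\dots,K\}^m\to\Delta\cap\mathbb Q^K$, giving the distribution of the prediction. Its *response*, *error* and *regret* are
$$Q_v(p)=\mathbb E_p\,v(Y_1,\dots,Y_m),\qquad L_v(p)=\langle Q_v(p),\ell(p)\rangle,\qquad r_v=L_v-L^*.$$

Our first vote $v_1$ is deterministic. If $K=2$, it reads one label and returns it. If $K\geq3$, it reads two labels $y,z$, and returns $y$ if $y=z$ and $y+1 \pmod K$ otherwise. Put
$$q^*=Q_{v_1}(p^*),\qquad \Gamma(p)=\langle q^*,\ell(p)\rangle-L^*(p),\qquad\rho(p)=1-\max_yp_y.$$
All coordinates of $q^*$ are positive. By Lemma 1, the three quantities $\Gamma(p)$, $\max_a\ell_a(p)-L^*(p)$ and $|p-p^*|$ are therefore within constant factors of one another. If $Q:\Delta\to\Delta$ is a polynomial map with $Q(p^*)=q^*$, then
$$\langle Q(p),\ell(p)\rangle-L^*(p)=\Gamma(p)+\langle Q(p)-q^*,\ell(p-p^*)\rangle=\Gamma(p)+O(\Gamma(p)^2).\tag{1}$$

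Call a vote $v$ *admissible* if

- $Q_v(p^*)=q^*$;
- $r_v>0$ away from $p^*$ and the vertices;
- $r_v\geq\kappa\rho$ near the vertices, for some $\kappa>0$.

**Lemma 6.** *The vote $v_1$ is admissible.*

*Proof.* At an interior point $p\neq p^*$ it returns every label with positive probability, and some label is not optimal. At a boundary point other than a vertex, there is $y$ with $0<p_y<1$ and $p_{y+1}=0$. The non-optimal label $y+1$ is then returned with positive probability. Near $e_y$, the label $y+1$ is returned with probability at least $p_y(1-p_y)$, and $\ell_{y+1}-L^*$ is bounded away from zero. ∎

For $\epsilon>0$, let $\Phi_\epsilon$ be the infimum of the affine functions
$$\ell_y(p)+\epsilon(1-p_y)\quad\text{and}\quad(1-t)\langle q^*,\ell(p)\rangle+t\ell_y(p)+\epsilon t^2,$$
over all labels $y$ and all $t\in[0,1]$. It is concave. For $x\geq0$ write
$$\psi_\epsilon(x)=\min_{0\leq t\leq1}\bigl((1-t)x+\epsilon t^2\bigr)=\begin{cases}x-x^2/(4\epsilon),&x\leq2\epsilon,\\ \epsilon,&x\geq2\epsilon.\end{cases}$$
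Directly from the definition,
$$\min\{\epsilon\rho,\psi_\epsilon(\Gamma)\}\leq\Phi_\epsilon-L^*\leq\psi_\epsilon(\Gamma)\leq\epsilon.\tag{2}$$

**Lemma 7.** *If $v$ is admissible, then $\Phi_\epsilon\leq L_v$ on $\Delta$ for all sufficiently small $\epsilon$.*

*Proof.* By (1), $r_v\geq\Gamma-C\Gamma^2$. On the neighbourhood $\{\Gamma<1/(2C)\}$ of $p^*$, the right side equals $\psi_{1/(4C)}(\Gamma)$. This is at least $\psi_\epsilon(\Gamma)$ when $\epsilon\leq1/(4C)$.

On a fixed neighbourhood of $e_y$ the label $y$ is optimal, so there $\Phi_\epsilon-L^*\leq\epsilon\rho\leq r_v$ when $\epsilon\leq\kappa$. On the compact remainder of $\Delta$, the function $r_v$ has a positive minimum, and (2) applies. ∎

To fit a vote *below* $\Phi_\epsilon$ we need two tools. The first follows an argument of Mossel and Peres (2005).

**Lemma 8.** *Let $R_1,\dots,R_K$ be polynomials over $\mathbb Q$ that are positive and sum to $1$ on $\Delta$. Then $R$ is the response of a vote.*

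*Proof.* Pólya (1928) proved that a form positive on $\Delta$ has only positive coefficients after multiplication by any sufficiently high power of $\sum p_y$. So the $R_a$ can be written on $\Delta$ as forms of a common degree $m$ with positive rational coefficients. Their sum is $(\sum p_y)^m$.

On a string with label counts $\alpha$, predict $a$ with probability equal to the coefficient of $p^\alpha$ in $R_a$, divided by the multinomial coefficient $\binom m\alpha$. ∎

The second tool is the only place in the construction where the arithmetic hypothesis enters.

**Lemma 9.** *Suppose $p^*$ is solitary. Let $f$ be a smooth function on $\mathbb R^K$ with $f(p^*)\in\mathbb Q(p^*)$, and let $\theta>0$. There is a polynomial $F$ over $\mathbb Q$ with $|F(p)-f(p)|\leq\theta|p-p^*|$ on $\Delta$.*

*Proof.* Let $M_1,\dots,M_k$ generate the ideal of polynomials over $\mathbb Q$ vanishing at $p^*$. By Lemma 2 they have no other common zero in $\Delta$. Let $\mathcal I$ be the ideal that they generate in the ring of continuous functions on $\Delta$.

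Fix $y$. The minimal polynomial of $p_y^*$, evaluated at $p_y$, factors as $(p_y-p_y^*)u(p)$ with $u(p^*)\neq0$. Hence $w=u^2+\sum M_i^2$ is positive on $\Delta$. Since $(p_y-p_y^*)w\in\mathcal I$, we get $p_y-p_y^*\in\mathcal I$.

Choose a polynomial $F_0$ over $\mathbb Q$ with $F_0(p^*)=f(p^*)$. Integrating the gradient along segments from $p^*$ expresses $f-F_0$ as $\sum_y(p_y-p_y^*)f_y$ with continuous $f_y$. Therefore $f-F_0=\sum_iM_i\varphi_i$ with continuous $\varphi_i$. Approximate each $\varphi_i$ uniformly by a polynomial over $\mathbb Q$, and use $|M_i(p)|\leq C|p-p^*|$. ∎

The following is the key lemma.

**Lemma 10.** *If $p^*$ is solitary, then for every $\epsilon>0$ there is an admissible vote $v$ with $L_v\leq\Phi_\epsilon$ on $\Delta$.*

*Proof.* By (2), it suffices to achieve $r_v\leq\min\{\epsilon\rho,\psi_\epsilon(\Gamma)\}$. The vote first reads $m\geq2$ labels. If they all agree, it returns their common value. Otherwise it applies to fresh labels a vote with response $R$, to be chosen. Thus
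$$Q_v=U+sR,\qquad U(p)=(p_y^m)_y,\qquad s(p)=1-\sum_yp_y^m,$$
and $\rho\leq s\leq m\rho$.

*Choice of $m$.* The unanimous strings contribute $r_U=\sum_yp_y^m(\ell_y-L^*)$ to the regret. There is $b\in(0,1)$ such that $y$ is optimal whenever $p_y\geq b$. A non-optimal $y$ therefore has $p_y<b$. It also has $p_y\leq\rho/(1-b)$, since either $p_y\leq\rho$, or $p_y$ is the largest coordinate and $\rho>1-b$. So $r_U\leq Cb^{m-1}\rho\,\Gamma$, with $C$ independent of $m$.

As $\psi_\epsilon(\Gamma)\geq\min\{\Gamma/2,\epsilon\}$, we can fix $m$ so large that
$$r_U\leq\tfrac12\min\{\epsilon\rho,\psi_\epsilon(\Gamma)\}\tag{3}$$
and that $z=(q^*-U(p^*))/s(p^*)$ has positive coordinates. These coordinates sum to $1$ and lie in $\mathbb Q(p^*)$.

*A smooth model for $R$.* For $\lambda\geq0$ put
$$G_\lambda(p)_a=\frac{z_ae^{-\lambda\ell_a(p)}}{\sum_yz_ye^{-\lambda\ell_y(p)}},\qquad\gamma_\lambda=\langle G_\lambda,\ell\rangle-L^*.$$
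Then $G_\lambda(p^*)=z$, and $-\partial\gamma_\lambda(p)/\partial\lambda$ is the variance of $\ell_a(p)$ when $a$ has law $G_\lambda(p)$. The functions $\gamma_\lambda$ decrease to zero as $\lambda\to\infty$, uniformly by Dini's theorem.

While $\lambda\Gamma(p)\leq1$, the coordinates of $G_\lambda(p)$ are bounded below by a positive constant independent of $\lambda$ and $p$. The variance is then at least $\kappa\Gamma(p)^2$. Integrating over $[0,\lambda_0]$, we find for all $\lambda\geq\lambda_0$ that
$$\gamma_\lambda\leq\gamma_0-\kappa\lambda_0\Gamma^2\quad\text{on }V=\{\Gamma<1/\lambda_0\}.$$

Equation (1), applied to $U+sz$, gives $r_U+s\gamma_0\leq\Gamma+C\Gamma^2$. Fix $\lambda_0$ so large that $s\geq s(p^*)/2$ and $\Gamma\leq2\epsilon$ on $V$, and that $\kappa\lambda_0s(p^*)/2\geq C+1+1/(4\epsilon)$. For all $\lambda\geq\lambda_0$,
$$r_U+s\gamma_\lambda\leq\psi_\epsilon(\Gamma)-\Gamma^2\quad\text{on }V.\tag{4}$$
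Put $\beta=\frac14\min\{\epsilon/m,\psi_\epsilon(1/\lambda_0)\}$, and fix $\lambda\geq\lambda_0$ with $\gamma_\lambda\leq\beta$ on $\Delta$.

*Rational approximation.* Apply Lemma 9 to the first $K-1$ coordinates of $G_\lambda$, and define the last coordinate by subtraction from $1$. This gives a polynomial map $R$ over $\mathbb Q$ with coordinate sum $1$ and $|R-G_\lambda|\leq\theta|p-p^*|$, where $\theta$ is as small as we wish. For small $\theta$, Lemma 8 applies to $R$, and
$$|\langle R-G_\lambda,\ell(p)\rangle|=|\langle R-G_\lambda,\ell(p-p^*)\rangle|\leq C\theta\Gamma^2\leq\min\{\Gamma^2,\beta\}.$$

By (3), $r_v\leq r_U+2\beta m\rho\leq\epsilon\rho$ everywhere, and $r_v\leq r_U+2\beta\leq\psi_\epsilon(\Gamma)$ outside $V$. By (4), $r_v\leq\psi_\epsilon(\Gamma)$ on $V$ as well.

Finally, $Q_v(p^*)=q^*$ by the choice of $z$. Since $R$ is bounded away from zero, $r_v\geq\kappa s\Gamma\geq\kappa\rho\Gamma$. So $v$ is admissible. ∎

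Starting from $v_1$ and applying Lemmas 7 and 10 alternately, we obtain votes $v_j$ and numbers $\epsilon_j\to0$ with
$$L_{v_{j+1}}\leq\Phi_{\epsilon_j}\leq L_{v_j}\quad\text{on all of }\Delta.\tag{5}$$

## 5. The learning rule

Assume $p^*$ is solitary. Let $m_j$ be the size of $v_j$, and let $d_j\geq3$ be a common denominator of its probabilities. Thus $v_j$ can be carried out with one roll of a fair $d_j$-sided die.

Reserve the first $m_1$ sample points. Divide the remaining indices, in advance, into disjoint infinite subsequences: one *partitioning stream* and, for each $j\geq2$, a *voting stream* and a *dice stream*.

Identify $\Omega$ with a Borel subset of the circle. As in Pestov (2022), the first $j$ points of the partitioning stream cut the circle into half-open arcs $[x,x')$. Denote this partition by $\mathcal P_j$. If there is only one distinct point, the only cell is the whole circle, with that point as its left endpoint. Each $\mathcal P_{j+1}$ refines $\mathcal P_j$.

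The hypothesis $H_1$ is the constant returned by $v_1$ on the reserved labels. For $j\geq2$, the hypothesis $H_j$ is formed as follows.

> 1. Read the labels of the $j$-th dice stream in blocks of length $d_j$, until a block appears in which all labels but exactly one agree. The position of the exception is the roll of the die.
> 2. Read the $j$-th voting stream until every cell of $\mathcal P_j$ has received at least $m_j$ points.
> 3. Label each cell by applying $v_j$, with that roll, to the first $m_j$ labels received by the cell.

For $n\geq m_1$, let $J(n)$ be the largest $j$ such that the first $n$ sample points suffice to form $H_1,\dots,H_j$. The rule outputs $g_n=H_{J(n)}$. If $K\geq3$, we also let $g_1$ be the constant $Y_1+1\pmod K$. The rule is deterministic and measurable.

If $Y$ is almost surely constant, no die is ever rolled. The rule then keeps $H_1$, which is a Bayes classifier. From now on we may assume that $Y$ is not almost surely constant.

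**Lemma 11.** *Almost surely, every cell of every $\mathcal P_j$ has positive measure, and $J(n)\to\infty$.*

*Proof.* For a fixed $x'$, the points $x\neq x'$ with $\mu[x,x')=0$ form a countable union of nested null arcs, hence a null set. The first claim follows from Fubini's theorem. Step 2 therefore terminates almost surely. So does step 1, since each block succeeds with the same positive probability. ∎

## 6. Monotonicity of the expected error

Let $\mathcal F$ be the sigma-algebra generated by the partitioning stream, by the waiting times in step 1, and, for each $j$, by the sequence of cells of $\mathcal P_j$ visited by the $j$-th voting stream. All the $J(n)$ are $\mathcal F$-measurable.

Given $\mathcal F$, the labels used in a cell $A$ are independent, with law $p_A=P[Y=\cdot\mid X\in A]$. The roll is independent of them, and it is uniform by exchangeability within a block. Hence
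$$\Lambda_j:=\mathbb E[L(H_j)\mid\mathcal F]=\sum_{A\in\mathcal P_j}\mu(A)L_{v_j}(p_A).$$
By (5) and Jensen's inequality within each cell of $\mathcal P_j$,
$$\Lambda_{j+1}\leq\sum_{B\in\mathcal P_{j+1}}\mu(B)\Phi_{\epsilon_j}(p_B)\leq\sum_{A\in\mathcal P_j}\mu(A)\Phi_{\epsilon_j}(p_A)\leq\Lambda_j.$$
Since $J(n)$ is non-decreasing, $\mathbb EL(g_n)=\mathbb E\Lambda_{J(n)}$ is non-increasing for $n\geq m_1$. For $K=2$ we have $m_1=1$, and the rule is smart.

For the zero-one loss with $K\geq3$, it remains to compare $g_1$ with $g_2=H_1$. Let $p$ be the law of $Y$. Their probabilities of a correct prediction are, respectively,
$$\sum_yp_yp_{y+1}\quad\text{and}\quad\sum_yp_y^3+\sum_yp_y(1-p_y)p_{y+1}.$$
The second minus the first is $\sum_y(p_y^3-p_y^2p_{y+1})$. This is non-negative because $3p_y^2p_{y+1}\leq2p_y^3+p_{y+1}^3$. So the rule is smart in this case too.

For general costs, the first step has to be excluded.

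**Example 12.** Let $K=3$, and take the class weights $w_y=1/u_y$, where
$$u=\bigl(15,\ 21(2+\sqrt2),\ 35\sqrt2\bigr).$$
The indifference point is proportional to $u$. It is solitary, since its other conjugate has coordinates of both signs. We claim that no deterministic universally consistent rule is monotone from $n=1$.

Suppose $g$ is such a rule, and take $\mu$ to be a point mass. Regard $Q_n$ as a vector of forms of degree $n$ with integer coefficients. By Lemma 4, for each label $a$ the form
$$Q_n(p)_a-(p_1+p_2+p_3)^{n-1}Q_1(p)_a$$
vanishes at $u$. Its coefficient of $p_y^n$ is $\mathbf 1[g_n(y,\dots,y)=a]-\mathbf 1[g_1(y)=a]$, which is $0$ or $\pm1$.

In $\mathbb Z[\sqrt2]$ modulo $7$, the number $u_1$ is invertible while $u_2,u_3$ vanish. So this coefficient is zero for $y=1$. Modulo $5$, the number $u_2$ is invertible (its norm is $882$) while $u_1,u_3$ vanish. So it is zero for $y=2$ as well. Consistency now forces $g_1(1)=1$ and $g_1(2)=2$.

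Thus $g_1$ is optimal at the point of the edge $p_3=0$ where labels $1$ and $2$ tie. By monotonicity, so is every $g_n$. Hence $g_n$ never returns $3$ on a string of ones and twos. The rule therefore restricts to a smart, consistent two-label rule with cost ratio $u_2/u_1=7(2+\sqrt2)/5$. This number has another positive conjugate, contradicting Theorem 5.

## 7. Universal consistency

**Lemma 13.** *Almost surely, $\mathbb E(f\mid\mathcal P_j)\to f$ in $L^1(\mu)$ for every $f\in L^1(\mu)$.*

*Proof.* Let $\delta_j$ be the largest measure of a cell of $\mathcal P_j$ with its left endpoint removed. Such an arc contains none of the first $j$ partitioning points. By the Glivenko–Cantelli theorem, $\delta_j\to0$ almost surely.

Let $f$ be the indicator of a half-open arc. It is non-constant on at most two cells. Replacing $f$ on each cell by its value at the left endpoint changes it by at most $2\delta_j$ in $L^1$. Hence $\|\mathbb E(f\mid\mathcal P_j)-f\|_1\leq4\delta_j$. These indicators span a dense subspace, and conditional expectations are contractions. ∎

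By (2) and (5),
$$\Lambda_{j+1}\leq\int L^*\bigl(\mathbb E(\eta\mid\mathcal P_{j+1})\bigr)\,d\mu+\epsilon_j.$$
Since $L^*$ is Lipschitz, the right side tends to the Bayes error almost surely. Lemma 11 and bounded convergence show that $\mathbb E\Lambda_{J(n)}$ does too. This completes the proof of Theorem 3.

## 8. Rates for two labels

The construction above gives no rate of convergence. For two labels, the votes can be made explicit and efficient.

We return to the notation of the Introduction: the labels are $0,1$, and $p=P[Y=1]$. Assume that $c$ is algebraic with no other conjugate in $(0,1)$. Constants in this section depend only on $c$. The wrong prediction has regret $|p-c|$, and copying one label has expected error $p(1-p)$. We will use the elementary bound
$$\mathbb E\frac1{1+\mathrm{binomial}(k,\theta)}\leq\frac1{(k+1)\theta}.\tag{6}$$

**Lemma 14.** *There are deterministic votes of sizes $n=1,2,\dots$ whose errors $L(p,n)$ satisfy, for all $p$,*
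$$L(p,1)=p(1-p),\qquad L(p,n+1)\leq L(p,n),\qquad L(p,n)\leq L^*(p)+Cn^{-1/2}.$$

*Proof.* Write an integer multiple of the minimal polynomial of $c$ as
$$M(p)=\sum_{i=0}^da_ip^i(1-p)^{d-i},\qquad a_i\in\mathbb Z.$$
Its only root in $[0,1]$ is the simple root $c$, so we may assume $M(p)/(p-c)\geq\kappa$ there. Split it as $M=M_+-M_-$ according to the signs of the $a_i$. Since $a_0,a_d\neq0$, the sum $M_++M_-$ is bounded away from zero.

List the monomials $p^i(1-p)^{d-i}$ with multiplicities $|a_i|$, and put $\tau=\max\{3,\sum|a_i|\}$. Consider a block of $\tau+d$ labels. Suppose its first $\tau$ labels agree except for the $t$-th, the $t$-th listed monomial is $p^i(1-p)^{d-i}$, and the last $d$ labels are $1^i0^{d-i}$. Then the block *yields* the sign of $a_i$. All other blocks yield nothing. This is a block simulation in the sense of Mossel and Peres (2005).

The two signs have probabilities $T(p)M_\pm(p)$, where $T(p)=p(1-p)^{\tau-1}+p^{\tau-1}(1-p)$. So a block yields a sign with probability at least $\kappa p(1-p)$. Given their number, the signs are i.i.d. Their mean $M/(M_++M_-)$ has the sign of $p-c$ and absolute value at least $\kappa|p-c|$.

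*The vote.* Keep the first label as a default. Cut the rest into groups, each consisting of a block and one spare label, and ignore any remainder. Let $N$ be the number of signs obtained, and let $k\geq0$ be the largest integer with $k(k+1)\leq N$.

Play rounds $i=1,\dots,k$. In round $i$, take the majority of $s_i$ unused signs, where $s_i$ is the largest odd integer not exceeding $N/(i(i+1))$. There are enough signs, since $\sum s_i\leq N$. If the $i$-th spare label agrees with this majority ($1$ with $+$, or $0$ with $-$), return it. If no round returns a label, return the default.

*Monotonicity.* For $p\in\{0,1\}$ the vote is always right. Otherwise condition on $N$, and let $W_i$ be the probability that the $i$-th majority is $+$. The vote returns $1$ with probability $f_1\circ\dots\circ f_k(p)$, where
$$f_i(x)=pW_i+\bigl(1-pW_i-(1-p)(1-W_i)\bigr)x.$$
On $[0,1]$ this map is non-decreasing in both $x$ and $W_i$, and $f_i(p)-p=p(1-p)(2W_i-1)$.

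Let $p>c$. Then $W_i\geq1/2$, and $W_i$ is non-decreasing in the odd number $s_i$ (Pestov, 2022, Sect. 3). So both enlarging the $s_i$ and adding a round make the answer $1$ at least as likely. For $p<c$ the inequalities are reversed. The conditional error is therefore a non-increasing function of $N$, and $N$ is non-decreasing in $n$.

*Rate.* Each round, if reached, ends the vote with probability at least $\alpha=\min\{c,1-c\}/2$. By Hoeffding's inequality, the regret given $N$ is at most
$$|p-c|\Bigl((1-\alpha)^k+\sum_{i\leq k}(1-\alpha)^{i-1}e^{-\kappa s_i(p-c)^2}\Bigr).$$
Here $k\geq\sqrt N-2$ and $s_i\geq N/(3i(i+1))$. The expression is thus at most $C(N+1)^{-1/2}$ always, and at most $C(N+1)^{-1}$ if $|p-c|\geq\alpha$.

By (6), $\mathbb E(N+1)^{-1}\leq C/(np(1-p))$. If $|p-c|<\alpha$, then $p(1-p)\geq\alpha^2$, and Jensen's inequality gives the claim. Otherwise the regret is at most $\min\{p(1-p),\,C/(np(1-p))\}\leq\sqrt{C/n}$. ∎

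**Theorem 15.** *For such a cost $c$, every deterministic rule $\mathcal A$ can be converted, using it as a black box, into a deterministic smart rule $g$ with the following property. For each $n\geq44$ there is $n'\in[n/44,n]$ such that, under every distribution,*
$$\mathbb EL(g_n)\leq\mathbb EL(\mathcal A_{n'})+C\sqrt{\frac{\log n}n}.$$

By Theorem 5, this fails for every other $c$, as one sees by taking $\mathcal A$ universally consistent.

*Proof.* We follow the scheme of Bousquet et al. (2022), in which a decreasing amount of deliberate error pays for occasional bad updates. Lemma 14 replaces their empirical risk minimizer. For the moment, allow fair coins.

*The stages.* Reserve the label $Y_1$. Stage $0$ predicts $Y_1$ everywhere. We maintain a partition $\pi_j$ with at most two cells, and a reserved *witness* label for each cell. The witness of the trivial partition is always $Y_1$, and $\pi_0$ is trivial. Write $L^*(\pi)$ for the least error of a classifier constant on the cells of $\pi$.

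Stage $j\geq1$ uses four fresh blocks of $4^j$ points each. Put $t_j=2^{-j}\sqrt{2j}$. The constant $C_0$ is specified in (7) below.

1. Run $\mathcal A$ on the first block, obtaining $h_j$.
2. If $h_j$ takes both values on the second block, let $\pi'$ consist of its two level sets. The witness of each is the label of the first point of this block lying in it. Otherwise let $\pi'$ be trivial.
3. Compute the empirical version $\hat L^*$ of $L^*$ on the third block. Put $\pi_j=\pi'$ if $\hat L^*(\pi')+2t_j+C_02^{-j}\leq\hat L^*(\pi_{j-1})$, and $\pi_j=\pi_{j-1}$ otherwise.
4. With probability $2^{-j}$, predict $Y_1$ everywhere. Otherwise, in each cell of $\pi_j$, apply the vote of Lemma 14 to the witness followed by the labels of the fourth block in that cell.

*Their errors.* The choice of partitions does not use $Y_1$, and it uses the second blocks only through the values of the $h_j$. So, given all these choices, the witness of a cell $A$ is a Bernoulli variable with parameter $p_A=P[Y=1\mid X\in A]$. The votes in step 4 therefore have conditional expected error $E_j(\pi_j)$, where
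$$E_j(\pi)=\sum_{A\in\pi}\mu(A)\,\mathbb E\,L\bigl(p_A,1+\mathrm{binomial}(4^j,\mu(A))\bigr).$$
By Lemma 14 and (6), there is $C_0$ with
$$L^*(\pi)\leq E_j(\pi)\leq L^*(\pi)+C_02^{-j}.\tag{7}$$
The gain $G_j(\pi)=p(1-p)-E_j(\pi)$ is non-decreasing in $j$. It is non-negative because $L(p,1)=p(1-p)$ is concave. The expected error of stage $j\geq0$ is
$$\Lambda_j=p(1-p)-(1-2^{-j})\,\mathbb EG_j(\pi_j).$$

Given $\pi'$ and $\pi_{j-1}$, step 3 involves at most eight classifiers. By Hoeffding's inequality, all their empirical errors are within $t_j$ of the true ones, except with probability at most $16e^{-4j}\leq2^{-j}$. On this good event, (7) shows that a change of partition cannot decrease $G_j$. Since gains are non-negative,
$$\mathbb EG_j(\pi_j)\geq(1-2^{-j})\,\mathbb EG_{j-1}(\pi_{j-1}).$$
As $(1-2^{-j})^2\geq1-2^{-(j-1)}$, it follows that $\Lambda_j\leq\Lambda_{j-1}$.

On the good event we also have $L^*(\pi_j)\leq L^*(\pi')+4t_j+C_02^{-j}$. Let $x$ be the mass of the smaller level set of $h_j$. Then $L^*(\pi')\leq L(h_j)$ unless $\pi'$ is trivial. That happens with probability at most $2(1-x)^{4^j}$, and it adds at most $x$ to the error. The product of these two numbers is at most $4^{-j}$. Altogether,
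$$\Lambda_j\leq\mathbb EL(\mathcal A_{4^j})+Ct_j.\tag{8}$$

*Removing the coins.* Take $Y_1$ and all the blocks from the odd-numbered observations. Let $j(n)$ be the largest $j$ with $11\cdot4^j\leq n$, and put $j(n)=0$ for $n<44$. The blocks of all stages up to $j(n)$ are available at time $n$.

Pair off the even-numbered labels. Each unequal pair gives a fair bit, by von Neumann's method. The number $B_n$ of bits at time $n$ is binomial with parameters $\lfloor n/4\rfloor$ and $2p(1-p)$. Given $B_n$, the bits are fair and independent of the odd-numbered data.

Let $g_n$ be stage $J=\min\{j(n),B_n\}$, with the first $J$ bits deciding step 4. Its expected error is $\mathbb E\Lambda_J$, which is non-increasing in $n$. By Markov's inequality and (6),
$$\mathbb E\Lambda_J\leq\Lambda_{j(n)}+p(1-p)\,P[B_n<j(n)]\leq\Lambda_{j(n)}+\frac{2j(n)}n.$$
Now apply (8), with $n'=4^{j(n)}$. ∎

## 9. Concluding remarks

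The obstruction disappears if a rule may toss coins of arbitrary real bias. Lemma 9 holds for every $p^*$ when real coefficients are allowed. Sections 4–7 then give, for every regular matrix, a randomized universally consistent rule that is monotone from $n=2$, and smart when $K=2$.

The arithmetic matters even for rational costs. Let the cost ratio be $a/b$ in lowest terms, and consider a deterministic smart rule in a one-point domain. Written as a form of degree $n$ in $p$ and $1-p$, the difference $Q_n-Q_1$ has integer coefficients smaller than $2^n$ in absolute value. By Lemma 4 it vanishes at $p/(1-p)=a/b$. By the rational root theorem it is identically zero as long as $n\leq\log_2\max\{a,b\}$. Until then the rule does no better than after one observation. In particular, the constant in Theorem 15 cannot be bounded on any interval of costs.

Our lower bound concerns exact monotonicity, and we have not estimated the size of the increases it forces. We also leave open the description of the matrices with $K\geq3$ for which the step from $n=1$ to $n=2$ can be made monotone. Example 12 suggests that the answer involves congruences as well as conjugates.

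## References

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. *Conference on Learning Theory*, 842–866, 2022. arXiv:2202.05246.

L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.* 17:34–43, 1946.

B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14:132–137, 1929.

Z. Mhammedi. Risk monotonicity in statistical learning. *Advances in Neural Information Processing Systems*, 2021. arXiv:2011.14126.

E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica* 25:707–724, 2005. arXiv:math/0304143.

J. von Neumann. Various techniques used in connection with random digits. *Applied Math Series* 12:36–38, 1951.

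V. Pestov. A universally consistent learning rule with a universally monotone error. *J. Mach. Learn. Res.* 23(157):1–27, 2022. arXiv:2108.09733.

G. Pólya. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* 73:141–145, 1928.

T. Viering, A. Mey and M. Loog. Making learners (more) monotone. *Advances in Intelligent Data Analysis*, 2020. arXiv:1911.11030.
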